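# One Direction per Agent: A Sharp Threshold for Federated Learning with Frozen Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *FedScalar*, each of $N$ agents uploads the projection of its $d$-dimensional update onto a random direction, which is redrawn every round. We ask what happens if each agent keeps its first direction forever. For quadratic losses with condition number $\kappa$ and a common minimizer, there is a sharp threshold at $N=\Gamma d$, where $\Gamma=(\kappa+1)^2/(4\kappa)$ is the Kantorovich constant. Above it, plain averaging reaches relative error $\delta$ in $O(\kappa\log(1/\delta))$ rounds, as uncompressed gradient descent does, for arbitrary noncommuting Hessians. Below it, every server strategy needs $\Omega(d)$ rounds in the worst case. We also locate the divergence of plain averaging: it can diverge for every stepsize when $1/\Gamma<N/d<\Gamma$, and it is stable on both sides of this window. The thresholds are the same for Gaussian and Rademacher directions, and local steps shrink the window by an explicit amount.

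## I. Introduction

Federated learning (FL) [1] lets $N$ agents and a server solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{n=1}^N f_n(x)\tag{1}$$

without pooling their data. On a slow uplink, sending $d$ numbers per agent in every round dominates the cost. The *FedScalar* algorithm of Rostami and Kia [2] sends two: the inner product of the local update with a random vector, and the seed that generates the vector. Each agent has its own seed and draws a new one every round.

Is the new seed needed? The question matters mainly for disclosure, since projection is also proposed as a defense against inference attacks [2], [3]. With fresh Gaussian directions, a server that broadcasts the same point $d$ times can solve for each agent's gradient there. If agent $n$ only ever reports derivatives along one direction $v_n$, its messages are unchanged when any function constant along $v_n$ is added to $f_n$. This holds for every server and any number of rounds, although it is not differential privacy. The price is that the iterates depend on the directions, so the unbiasedness on which [2] rests is lost.

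Three lines of earlier work bear on the question.

The first is *compressed FL*. Seed-based methods [2]–[4] and the tight theory of independent unbiased compressors [5] use fresh randomness in each round. Static sketches such as [6] are shared by all agents. The aggregation bias caused by agent-specific projectors is bounded in [7]. To our knowledge, no earlier work determines how many agents are needed when each holds one permanent direction.

The second is the *non-Hermitian Wishart ensemble*, whose eigenvalues fill a shifted ellipse [8], [9]. That law concerns identically distributed isotropic Gaussian pairs, and it predicts the divergence window of our hard instance. A convergence guarantee requires more. It must exclude every outlier, control the resolvent, and hold for all families of Hessians.

The third is *transpose-free linear algebra*. Order $d$ one-sided matrix–vector products can be necessary even for well-conditioned systems [10]; see also [11], [12]. Our server has one-sided access to a matrix and knows another matrix correlated with it. We find the exact point at which this side information removes the obstruction.

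In this paper, we show that the answer is governed by

$$\Gamma=\Gamma(\kappa)=\frac{(\kappa+1)^2}{4\kappa}.$$

As $N/d$ crosses $\Gamma$, the worst-case number of rounds falls from $\Omega(d)$, for any server, to $O(\kappa\log(1/\delta))$, for plain averaging. The main technical steps are a Kantorovich-type inequality for a matrix Dyson equation (Lemma A.1) and a sharp lower bound for adaptive queries (Lemma A.5).

*Notations, terminologies and assumptions:* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $z$ for $zI$. Constants $c,C>0$ may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one as $\max(N,d)\to\infty$, with $\kappa$ fixed.

**Assumption 1** (Directions). The entries of $v_1,\dots,v_N\in\mathbb R^d$ are i.i.d. standard Gaussian or i.i.d. Rademacher, and are independent of the losses.

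**Assumption 2** (Losses). Each loss is $f_n(x)=\frac12(x-c_n)^\top A_n(x-c_n)$, where $A_n$ is symmetric, $\mu I\preceq A_n\preceq LI$, and $\kappa=L/\mu>1$. The minimizer of (1) is denoted by $x^\star$.

## II. Federated Learning with Frozen Seeds

Algorithm 1 is *FedScalar* with one exact local step and no redrawing.

> **Algorithm 1: FedScalar with frozen seeds**
>
> 1. Each agent $n$ draws $v_n$ and sends its seed, once.
> 2. For $k=0,1,\dots$:
>    - The server broadcasts $x_k$.
>    - Agent $n$ uploads $r_n^k=\langle v_n,\nabla f_n(x_k)\rangle$.
>    - The server sets $x_{k+1}=x_k-\frac\alpha N\sum_n r_n^kv_n$.

Under Assumption 2, $x_{k+1}-x^\star=(I-\alpha M)(x_k-x^\star)-\alpha e$, where

$$M=\frac1N\sum_n v_nv_n^\top A_n,\qquad e=\frac1N\sum_n v_nv_n^\top\nabla f_n(x^\star).\tag{2}$$

Since $\mathbb E\|(vv^\top-I)g\|^2\le(d+1)\|g\|^2$ and $\nabla f(x^\star)=0$,

$$\mathbb E\|e\|^2\le\frac{d+1}{N}\cdot\frac1N\sum_n\|\nabla f_n(x^\star)\|^2 .$$

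In particular, $e=0$ when the losses have a common minimizer. In that case the same variance bound shows that *fresh* directions, with $\alpha^{-1}=L(1+(d+1)/N)$, contract $\mathbb E\|x_k-x^\star\|^2$ by $1-\alpha\mu$ per round. Fresh directions therefore have no threshold in $N/d$.

**Theorem 2.1** (Convergence of Algorithm 1). *Let Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1)$. The following hold w.h.p., with failure probability bounded uniformly over the losses.*

*(a) Suppose $\Gamma d\le(1-\varepsilon)N$. There are $c,C>0$, depending only on $\varepsilon$, such that for all $x_0$, all $0<\alpha\le c/L$ and all $k\ge1/(\alpha\mu)$,*

$$\|x_k-x_\infty\|\le C\exp(-c\alpha\mu k)\,\|x_0-x_\infty\|,\qquad\|x_\infty-x^\star\|\le C\|e\|/\mu,$$

*where $x_\infty=x^\star-M^{-1}e$.*

*(b) Suppose $\Gamma N\le(1-\varepsilon)d$. For all sufficiently small $\alpha>0$ and all $x_0$, the iterates converge geometrically to a point of $x_0+\operatorname{span}(v_1,\dots,v_N)$ at which every upload vanishes.*

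With a common minimizer and $\alpha=c/L$, part (a) gives relative error $\delta$ in $O_\varepsilon(\kappa\log(1/\delta))$ rounds. In part (b) the algorithm is stable, but it has too few directions to reach $x^\star$ in general.

The constant has a simple interpretation. With a common minimizer, Kantorovich's inequality gives $\frac1N\sum_n\|\nabla f_n(x)\|^2\le\Gamma\|\nabla f(x)\|^2$. At a point independent of the directions, the aggregate thus has relative mean squared error at most $\Gamma(d+1)/N$. The threshold is where this ratio reaches one, even though the iterates are not independent of the directions. The next result shows that no other server does better.

**Theorem 2.2** (Lower bound for every server). *Let Assumption 1 hold and let $N/d\to\nu\in(0,\Gamma)$. There are $c=c(\kappa,\nu)>0$ and a distribution on losses satisfying Assumption 2, with a common minimizer, for which the following holds. Consider any randomized server that knows the directions, broadcasts at most $cd$ adaptively chosen points, and receives the uploads of Algorithm 1. Its output $\hat x$ satisfies $\|\hat x-x^\star\|\ge c\|x^\star\|$ w.h.p.*

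The order $d$ is tight for Gaussian directions and $N\ge d$. Broadcasting $0$ and the coordinate vectors reveals every $A_nv_n$ and $\langle A_nv_n,x^\star\rangle$, and these determine $x^\star$ almost surely.

Between the two regimes of Theorem 2.1, Algorithm 1 can diverge.

**Theorem 2.3** (Divergence window). *Let Assumption 1 hold and let $N/d\to\nu\in(1/\Gamma,\Gamma)$. There are $c>0$ and deterministic losses satisfying Assumption 2, with all $c_n=0$, such that w.h.p. $M$ has an eigenvalue with real part at most $-c\mu$. On this event, for any positive stepsizes with $\sum_k\alpha_k=\infty$, we have $\|x_k\|\to\infty$ for every $x_0$ outside a proper subspace.*

Adding agents can therefore move the algorithm from a stable regime into an unstable one. This requires heterogeneity, because $M$ is similar to a positive semidefinite matrix when the Hessians are equal. The proofs are in the appendix.

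### A. Local Steps and General Losses

Suppose each agent takes $S$ gradient steps of size $1/L$ from $x_k$, and uploads the projection of $x_k$ minus its final local iterate. That difference is $\tilde A_n(x_k-c_n)$, with $\tilde A_n=I-(I-A_n/L)^S$. The map $A_n\mapsto\tilde A_n$ is a bijection onto the symmetric matrices with spectrum in $[1/\kappa_S,1]$, where

$$\kappa_S=\frac1{1-(1-1/\kappa)^S}\le1+\frac\kappa S.\tag{3}$$

Applying the three theorems to the $\tilde A_n$ gives the following.

**Corollary 2.1** (Local steps lower the threshold). *With $S$ local steps, Theorems 2.1–2.3 hold with $(\mu,L,\Gamma)$ replaced by $(1/\kappa_S,1,\Gamma(\kappa_S))$. Here $\alpha$ is the server stepsize, and $M$, $x^\star$ and $e$ refer to the losses with Hessians $\tilde A_n$. A common minimizer is unchanged.*

We prove the exact constant only for quadratics. For general losses, a standard covering argument matches the lower threshold $\Gamma d\ge\kappa d/4$ up to a logarithm.

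**Proposition 2.1** (Strongly convex losses). *Let Assumption 1 hold, and let the $f_n$ be $\mu$-strongly convex and $L$-smooth with a common minimizer. Fix $x_0$ and $\delta\in(0,1/2)$, and take $\alpha=1/L$. If $N\ge C\kappa d\log(\kappa d/\delta)$, then with probability at least $1-\exp(-cN/\kappa)$, some $k\le C\kappa\log(\kappa/\delta)$ has $\|x_k-x^\star\|\le\delta\|x_0-x^\star\|$. The constants are absolute.*

## III. Numerical Example

Table I evaluates the thresholds for $\kappa=100$, using (3). The entries are large-dimension limits, not simulation results. Five local steps reduce the required number of agents from about $25.5d$ to about $5.6d$, with the same upload per agent.

**Table I.** Worst-case phases for $\kappa=100$.

| $S$ | $\kappa_S$ | Stable but incomplete for $N/d$ below | Dimension-free convergence for $N/d$ above |
|---|---|---|---|
| 1 | 100 | 0.039 | 25.50 |
| 5 | 20.40 | 0.178 | 5.61 |
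| 20 | 5.49 | 0.521 | 1.92 |
| 100 | 1.58 | 0.950 | 1.05 |

## IV. Conclusions

For quadratic losses with a common minimizer, one permanent random direction per agent gives the rate of gradient descent once $N/d$ exceeds the Kantorovich constant. Below that value, no server attains a dimension-free worst-case rate. Plain averaging can diverge throughout the window $(1/\Gamma,\Gamma)$, which local steps shrink. Whether the same constant is sharp for all smooth strongly convex losses remains open.

## References

[1] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] M. Rostami and S. S. Kia, "FedScalar: Federated learning with scalar communication for bandwidth-constrained networks," arXiv:2410.02260.

[3] M. Rostami and S. S. Kia, "FedMPDD: Communication-efficient federated learning with privacy preservation attributes via projected directional derivative," arXiv:2512.20814.

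[4] Z. Li et al., "Achieving dimension-free communication in federated learning via zeroth-order optimization," arXiv:2405.15861.

[5] Y. He, X. Huang and K. Yuan, "Unbiased compression saves communication in distributed optimization: When and how much?," *NeurIPS*, 2023.

[6] D. Rothchild et al., "FetchSGD: Communication-efficient federated learning with sketching," *ICML*, 2020.

[7] J. Liu, "FedLore: Communication and memory efficient federated learning via shared gradient low-rank projection," arXiv:2610.01620.

[8] Vinayak and L. Benet, "Spectral domain of large nonsymmetric correlated Wishart matrices," arXiv:1403.7250.

[9] G. Akemann, S.-S. Byun and N.-G. Kang, "A non-Hermitian generalisation of the Marchenko–Pastur distribution: From the circular law to multi-criticality," arXiv:2004.07626.

[10] M. Dereziński, E. N. Epperly and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.

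[11] D. Halikias, M. E. Hochstenbach and A. Townsend, "Transpose-free linear algebra," arXiv:2606.01335.

[12] C. Chen et al., "A new angle on matrix-vector complexity," arXiv:2611.31955.

[13] S. Wagner, R. Couillet, M. Debbah and D. Slock, "Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback," *IEEE Trans. Inf. Theory*, 2012.

[14] F. Lehner, "Computing norms of free operators with matrix coefficients," *Amer. J. Math.*, 1999.

[15] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, "Matrix concentration inequalities and free probability," arXiv:2108.06312.

[16] T. Brailovskaya and R. van Handel, "Universality and sharp matrix concentration inequalities," arXiv:2201.05142.

[17] M. Simchowitz, A. El Alaoui and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[18] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

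[19] G. Ben Arous, P. Bourgade and B. McKenna, "Exponential growth of random determinants beyond invariance," *Probab. Math. Phys.*, 2022.

[20] T. Tao and V. Vu, "Random matrices: Universality of ESDs and the circular law," *Ann. Probab.*, 2010.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix

We give the auxiliary lemmas first and then prove the main results. Standard concentration and covering bounds are used as in [21].

Rescale so that $\mu=1$ and $L=\kappa$. Let $X$ and $Y$ be the $N\times d$ matrices with rows $v_n^\top/\sqrt m$ and $v_n^\top A_n/\sqrt m$. We take $m=N$, so that $M=X^\top Y$, except in case (b) below. Write $\operatorname{Tr}=\frac1m\operatorname{tr}$ and

$$\mathcal H=\begin{pmatrix}z_1&X^\top\\-Y&z_2\end{pmatrix}.$$

For $\operatorname{Re}z>0$ and $\operatorname{Im}z\ge0$, we consider two cases:

- **(a)** $m=N>d$ and $(z_1,z_2)=(z,1)$;
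- **(b)** $m=d>N$ and $(z_1,z_2)=(1,\bar z)$.

In both, put $\beta=\min(N,d)/m$. The system (A.1) below is known from Hermitian covariance models [13]. The new point is inequality (A.2).

**Lemma A.1** (Kantorovich inequality for the Dyson equation). *There are $w_1,\dots,w_N\in\mathbb C$ with*

$$G=\Big(z_1+\frac1m\sum_nw_nA_n\Big)^{-1},\qquad\frac1{w_n}=z_2+\operatorname{Tr}(A_nG),\tag{A.1}$$

*such that, writing $B_j=\frac1m\sum_n|w_n|^2A_n^j$,*

$$\rho:=\operatorname{Tr}(G^*B_2G)\le\beta\Gamma.\tag{A.2}$$

*In case (a), $|w_n|\le1$, $\|G\|\le\sqrt2/(|z|+1-\beta)$ and $\|G^*B_2G\|\le\kappa\|G\|$. In case (b), $\|G\|\le1$ and $|w_n|\le1/(1-\beta)$.*

*Proof.* **Existence.** Suppose all $w_n$ lie in the closed first quadrant. Then $G^{-1}=R+iJ$ with real symmetric $R\succeq\operatorname{Re}z_1$ and $J\succeq0$. Hence $G=H-iH'$, where

$$H=G^*RG=GRG^*\succ0,\qquad H'=G^*JG\succeq0$$

are real symmetric. So $(z_2+\operatorname{Tr}A_nG)^{-1}$ lies in the first quadrant and has modulus at most $1/|z_2|$. Brouwer's theorem gives a solution of (A.1).

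Taking the trace of $G^{-1}G=I$ yields

$$\frac{z_2}m\sum_nw_n-z_1\operatorname{Tr}G=\frac{N-d}m .$$

Both $z_2w_n$ and $z_1\operatorname{Tr}G$ have nonnegative real part. Therefore

$$\omega:=\frac1m\sum_n\operatorname{Re}w_n\ge1-\beta\ \text{ in (a)},\qquad h:=\operatorname{Tr}H\ge1-\beta\ \text{ in (b)}.\tag{A.3}$$

**A quadratic inequality.** On real symmetric matrices, define

$$\mathcal B(P,Q)=\operatorname{Tr}(GPG^*Q)=\operatorname{Tr}(HPHQ)+\operatorname{Tr}(H'PH'Q).$$

This form is symmetric and positive semidefinite. Cauchy–Schwarz for the trace of the product of $R^{1/2}GPR^{-1/2}$ and $R^{1/2}G^*PR^{-1/2}$ gives

$$\mathcal B(P,P)\le\operatorname{Tr}(HPR^{-1}P).\tag{A.4}$$

Set

$$p=\frac1m\sum_n|w_n|^2,\qquad q=\mathcal B(I,I),\qquad\tau=\mathcal B(I,B_1).$$

Let $\eta_j=\operatorname{Re}z_j$ and $\xi_n=\operatorname{Re}(1/w_n)=\eta_2+\operatorname{Tr}(A_nH)$, so that $\operatorname{Re}w_n=|w_n|^2\xi_n$. For real $y$, the matrix

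$$\frac1m\sum_n|w_n|^2\begin{pmatrix}\xi_n&1\\1&\xi_n^{-1}\end{pmatrix}\otimes A_n+\eta_1\begin{pmatrix}1&y\\y&y^2\end{pmatrix}\otimes I=\begin{pmatrix}R&P\\P&T\end{pmatrix}$$

is positive semidefinite, with $P=B_1+y\eta_1I$. Thus $PR^{-1}P\preceq T$. Combining this with (A.4) and $\mathcal B(I,P)^2\le q\,\mathcal B(P,P)$ gives

$$\frac{(\tau+y\eta_1q)^2}q\le\operatorname{Tr}(HT)=p-\frac{\eta_2}m\sum_n\frac{|w_n|^2}{\xi_n}+y^2\eta_1h.\tag{A.5}$$

**Proof of (A.2).** We claim that $\tau^2\le\beta pq$.

In case (a), take $y=0$. Cauchy–Schwarz gives $\frac1m\sum_n|w_n|^2/\xi_n\ge p^2/\omega$ and $p\ge\omega^2$. The subtracted term in (A.5) is then at least $p\omega\ge p(1-\beta)$, which proves the claim.

In case (b), $q\ge\operatorname{Tr}H^2\ge h^2\ge(1-\beta)h$. So (A.5) implies $(\tau+yq)^2\le pq+(yq)^2/(1-\beta)$. The choice $yq=\tau(1-\beta)/\beta$ proves the claim.

Finally, $A_n^2\preceq(\kappa+1)A_n-\kappa$, so

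$$\rho\le(\kappa+1)\tau-\kappa pq\le(\kappa+1)\sqrt{\beta pq}-\kappa pq\le\beta\,\frac{(\kappa+1)^2}{4\kappa}.$$

**Norm bounds.** In case (a), $\xi_n\ge1$. Hence $|w_n|\le1$ and $B_2\preceq\kappa R$, which gives $G^*B_2G\preceq\kappa H$. For a unit vector $u$, the number $u^*G^{-1}u$ has real part at least $\operatorname{Re}z+1-\beta$ and imaginary part at least $\operatorname{Im}z$. This bounds $\|G\|$. In case (b), use $R\succeq I$ and $\xi_n\ge h\ge1-\beta$. ∎

Let $\ell_{ni}$, for $n\le N$ and $i\le d$, be the creation operators on the full Fock space over $\mathbb C^{Nd}$. They satisfy $\ell_{ni}^*\ell_{n'i'}=\delta_{nn'}\delta_{ii'}$, and the operators $\ell_{ni}+\ell_{ni}^*$ form a free semicircular family. Define $\mathcal H_{\rm free}$ by substituting these for the entries $v_{ni}$ in $\mathcal H$. The factorization below follows the Fock-space method of [14].

**Lemma A.2** (The free model). *If $\beta\Gamma\le1-\varepsilon$, then $\mathcal H_{\rm free}$ is invertible and $\|\mathcal H_{\rm free}^{-1}\|\le C(\kappa,\varepsilon)$. In case (a), the upper left block of the inverse has norm at most $C(\varepsilon)/(1+|z|)$.*

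*Proof.* Obtain $X_+,Y_+$ from $X,Y$ by substituting $\ell_{ni}$ for $v_{ni}$, and obtain $X_-,Y_-$ by substituting $\ell_{ni}^*$. For matrices $D=\operatorname{diag}(D_n)$ and $P$ with scalar entries,

$$X_+^*DX_+=\tfrac1m\textstyle\sum_nD_nI,\qquad X_+^*DY_+=\tfrac1m\sum_nD_nA_n,\qquad Y_+^*DY_+=\tfrac1m\sum_nD_nA_n^2,$$

$$X_-PX_-^*=(\operatorname{Tr}P)I,\qquad Y_-PX_-^*=\operatorname{diag}(\operatorname{Tr}A_nP),\qquad Y_-PY_-^*=\operatorname{diag}(\operatorname{Tr}A_nPA_n).$$

In particular, $\|X_\pm\|\le1$ and $\|Y_\pm\|\le\kappa$. Put $W=\operatorname{diag}(w_n)$ and

$$P_1=GX_-^*,\qquad P_2=WY_+,\qquad Q_1=X_+^*W,\qquad Q_2=Y_-G.$$

Multiplying out and using (A.1) verifies that

$$\mathcal H_{\rm free}=\begin{pmatrix}I&Q_1\\-Q_2&I\end{pmatrix}\begin{pmatrix}G^{-1}&0\\0&W^{-1}\end{pmatrix}\begin{pmatrix}I&P_1\\-P_2&I\end{pmatrix}.$$

Let $U=P_1P_2$ and $V=Q_1Q_2$. The identities above give $VV^*=\rho I$ and $U^*PU=\operatorname{Tr}(G^*PG)B_2$. Hence $U^{*j}U^j=q\rho^{j-1}B_2$ for $j\ge1$, where $q=\operatorname{Tr}G^*G$. Since $\rho\le1-\varepsilon$, the Neumann series for $(I+U)^{-1}$ and $(I+V)^{-1}$ converge. Block elimination and Lemma A.1 prove the first assertion, and give

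$$[\mathcal H_{\rm free}^{-1}]_{11}=(I+U)^{-1}(G-P_1WQ_2)(I+V)^{-1}.$$

In case (a), $q\le\beta\|G\|^2$. Since $\kappa\le4\Gamma$, the number $\lambda=\beta\kappa\|G\|$ is at most $4\sqrt2/\varepsilon$. Also $\|U^jP_1\|^2=q\rho^j$ and $\|WQ_2\|^2\le\kappa^2q$. Therefore

$$\|U^jG\|\le\rho^{(j-1)/2}\sqrt\lambda\,\|G\|\quad(j\ge1),\qquad\|U^jP_1WQ_2\|\le\rho^{j/2}\lambda\|G\|\quad(j\ge0).$$

Summing the series bounds the block by $C(\varepsilon)\|G\|$. ∎

**Lemma A.3** (Intrinsic freeness [15, §2], [16, §2]). *Let $E=E_0+\sum_jg_jE_j$, where the $E_j$ are Hermitian $D\times D$ matrices and the $g_j$ are i.i.d. standard Gaussian or Rademacher. Define $E_{\rm free}$ by replacing the $g_j$ with free semicircular variables. Put $\sigma^2=\|\sum_{j\ge1}E_j^2\|$ and $\upsilon=\sup_{\|a\|=1}\|\sum_{j\ge1}a_jE_j\|_F$. For $t\ge1$, with probability at least $1-2De^{-t}$, every eigenvalue of $E$ is within*

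$$C\big(\sqrt{\upsilon\sigma}(\log D)^{3/4}+\upsilon^{1/3}\sigma^{2/3}t^{2/3}+\upsilon t\big)$$

*of the spectrum of $E_{\rm free}$. The constant $C$ is absolute.*

The next lemma constructs the hard instance.

**Lemma A.4** (Hessians that act like Gaussian noise). *Let $N/d\to\nu\in(0,\infty)$ and $1<\Gamma'<\Gamma$. There are $a,b>0$ with $b^2/a^2=\Gamma'-1$, and random matrices $I\preceq A_n\preceq\kappa I$ independent of the directions, such that $(X,Y)$ is within $o(1)$ in total variation of*

$$(X,\ D_aX+D_bZ).\tag{A.6}$$

*Here $D_a,D_b$ are diagonal, $\|D_a-a\|+\|D_b-b\|\to0$ in probability, and $Z$ has i.i.d. $\mathcal N(0,1/N)$ entries and is independent of $(X,D_a,D_b)$.*

*Proof.* Choose $1<\mu'<L'<\kappa$ with $\Gamma(L'/\mu')=\Gamma'$. Put

$$\theta=\frac{\mu'}{L'+\mu'},\qquad a=\mu'+(L'-\mu')\theta,\qquad b=(L'-\mu')\sqrt{\theta(1-\theta)}.$$

Then $b^2/a^2=\Gamma'-1$. Independently for each agent, let

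$$A=(a+s\gamma)I+\chi(L'-\mu')(\Pi-\theta I),\qquad s=d^{-1/8}.$$

Here $\Pi$ is a uniformly random orthogonal projection of rank $\lfloor\theta d\rfloor$, $\gamma\sim\mathcal N(0,1)$, and $\chi\ge0$ has $d\chi^2\sim\chi^2_{d-1}$, all independent. W.h.p. all $N$ spectra lie in $[1,\kappa]$. Conditioning on this event costs $o(1)$ in total variation and does not involve the directions, so we may ignore it below.

Let $\hat v=v/\|v\|$. The beta variable $\theta'=\hat v^\top\Pi\hat v$ concentrates exponentially around $\theta$, and $\mathbb E(\theta'-\theta)^2=O(1/d)$. By rotational invariance,

$$A\hat v=(a+s\gamma+\chi\xi)\hat v+b'\chi u,$$

where $\xi=(L'-\mu')(\theta'-\theta)$, $b'=(L'-\mu')\sqrt{\theta'(1-\theta')}$, and $u$ is a uniform unit vector in $\hat v^\perp$, independent of $\theta'$.

Take an independent $\gamma'\sim\mathcal N(0,1)$ and put $g=\gamma'\hat v+\sqrt d\,\chi u$. Then $g$ is standard Gaussian and independent of $(v,\theta',\gamma)$. Compare $A\hat v$ with

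$$(a+s\gamma+\xi)\hat v+b'g/\sqrt d .$$

Given $(v,\theta',\chi,u)$, the two vectors differ only in the $\hat v$ coordinate. Its two laws are $\mathcal N(a+\chi\xi,s^2)$ and $\mathcal N(a+\xi,s^2+b'^2/d)$. Their expected relative entropy is at most

$$\mathbb E\Big[\frac{\xi^2(\chi-1)^2}{2s^2}+\frac{b'^4}{4d^2s^4}\Big]=O(d^{-3/2}).$$

Sum over the $N=O(d)$ agents and apply Pinsker's inequality. This gives (A.6), where the diagonal entries of $D_a$ and $D_b$ are $a+s\gamma+\xi$ and $b'\|v\|/\sqrt d$. A union bound gives their uniform convergence. ∎

The next proof uses the usual conditioning for adaptive Gaussian queries, as in [17]. Its last step is an exponential form of the Bayesian Cramér–Rao argument [18].

**Lemma A.5** (Adaptive queries). *Fix $C_0\ge1$, $z>0$ and $\phi_0>1$. Suppose $1/C_0\le N/d\le C_0$, and let $B\in\mathbb R^{N\times d}$ satisfy $\|B\|\le C_0$ and*

$$\phi:=\tfrac1N\operatorname{tr}\Theta\ge\phi_0,\qquad\Theta=(z+B^\top B)^{-1}.$$

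*Let $x\sim\mathcal N(0,I/d)$, and let $Z$ be independent of $x$ with i.i.d. $\mathcal N(0,1/N)$ entries. Consider an algorithm that knows $B$ and $y=(B+Z)x$, and makes at most $cd$ adaptive queries $u\mapsto Zu$. Its output satisfies $\|\hat x-x\|\ge c$ with probability at least $1-Ce^{-cd}$. The constants depend only on $C_0,z,\phi_0$.*

*Proof.* We may assume that the algorithm is deterministic and that its queries $u_1,\dots,u_k$ are orthonormal. Suppose $k+2\le\delta^2N<d$, where $\delta$ is a small constant chosen below. The constants denoted by $C$ in the estimates below do not depend on $\delta$.

Let $Q$ be the projection onto $\{u_1,\dots,u_k\}^\perp$, and $Q'$ the projection onto $\{u_1,\dots,u_k,\hat x\}^\perp$. Both are determined by the transcript $(y,Zu_1,\dots,Zu_k)$, and so is $\hat Y=B+Z(I-Q)$. Put $r=\|Qx\|$ and $r'=\|Q'x\|$. Then $r'\le r$ and $r'\le\|\hat x-x\|$.

**The posterior.** Given the transcript, $x$ has density

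$$\pi(x)\propto\|Qx\|^{-N}\exp\Big(-\frac d2\|x\|^2-\frac{N\|y-\hat Yx\|^2}{2\|Qx\|^2}\Big).\tag{A.7}$$

Indeed, by the chain rule, the likelihood of a transcript is the same as if its queries had been fixed in advance. For fixed queries, the law of the $Zu_j$ does not involve $x$. Given these vectors and $x$, we have $y\sim\mathcal N(\hat Yx,\|Qx\|^2I/N)$. This argument requires $x\notin\operatorname{span}(u_1,\dots,u_k)$. That holds almost surely by induction on $k$, because the posterior before the last query has a density.

**A good event.** Apply Gram–Schmidt to $x,u_1,\dots,u_k$ to obtain $e_0,\dots,e_k$. Each $e_j$ is determined by $x,Ze_0,\dots,Ze_{j-1}$. Hence $\tilde Z=[Ze_0,\dots,Ze_k]$ has i.i.d. $\mathcal N(0,1/N)$ entries.

For a fixed matrix $P$, the Chevet–Gordon bound gives

$$\mathbb E\|P\tilde Z\|\le\big(\|P\|_F+\|P\|\sqrt{k+1}\big)/\sqrt N .$$

Also $\|\Theta B^\top\|_F^2\le\operatorname{tr}\Theta$. By Gaussian concentration, with probability at least $1-Ce^{-c\delta^2d}$,

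$$\|x\|\le2,\qquad\|\tilde Z^\top\tilde Z-I\|\le C\delta,\qquad\|\Theta B^\top\tilde Z\|\le\sqrt\phi+C\delta.\tag{A.8}$$

Let $w=Qx/r$, a unit vector in the span of the $e_j$. At the true $x$, we have $y-\hat Yx=rZw$. Differentiating (A.7) gives

$$\nabla\log\pi(x)=-d\,x+\frac Nr\Big[B^\top Zw+(I-Q)Z^\top Zw+(\|Zw\|^2-1)w\Big].$$

The range of $I-Q$ lies in the span of the $e_j$ and is orthogonal to $w$. So on (A.8), the last two terms in brackets have norm at most $C\delta$.

**A change of variables.** Define

$$\psi(t)=\log\frac{\det(I+t\Theta Q')\,\pi(x+t\Theta Q'x)}{\pi(x)}.$$

For small fixed $t>0$, a change of variables conditional on the transcript gives $\mathbb Ee^{\psi(t)}=1$.

Suppose that (A.8) holds and $r'\le\delta$. Using $r'\le r$,

$$\psi'(0)=\operatorname{tr}(\Theta Q')+\langle\Theta\nabla\log\pi(x),Q'x\rangle\ge N\big(\phi-\sqrt\phi-C\delta\big).$$

Moreover, $\|\Theta Q'x\|\le Cr$ and $\|\hat Y\|\le C$. Write $x_t=x+t\Theta Q'x$. The vectors $Qx_t/r$ and $(y-\hat Yx_t)/r$ are affine in $t$, with bounded coefficients. The first has norm at least $1/2$ for $t\le t_0$, where $t_0>0$ is a constant. It follows from (A.7) that $|\psi''|\le CN$ on $[0,t_0]$.

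Since $\phi-\sqrt\phi\ge\phi_0-\sqrt{\phi_0}>0$, we can choose constants $\delta$ and $t$ so that $\psi(t)\ge cN$. By Markov's inequality, (A.8) and $r'\le\delta$ hold together with probability at most $e^{-cN}$. ∎

The last lemma combines determinant concentration, as in [19], with the distance method of [20].

**Lemma A.6** (Determinants). *Let $N/d\to\nu\in(0,\infty)$. Let $W$ be $d\times d$ with i.i.d. $\mathcal N(0,1/N)$ entries, and let $D\succeq0$ be deterministic and diagonal, with bounded norm. Put $\vartheta=\frac1N\operatorname{tr}D^2$ and $h=\frac1d\log|\det(I+DW)|$.*

*(i) If $\|D\|$ is at most a sufficiently small constant, then $h\to0$ in probability.*

*(ii) If $\vartheta\ge\vartheta_0>1$, then $h\ge c$ w.h.p., where $c>0$ depends only on $\nu$, $\vartheta_0$ and the bound on $\|D\|$.*

*Proof.* Distinct principal minors of $W$ are orthogonal in $L^2$. Hence, for $|\zeta|=1$,

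$$\mathbb E|\det(I+\zeta DW)|^2=\sum_j\frac{j!}{N^j}\,\mathsf e_j(D_{11}^2,\dots,D_{dd}^2),\tag{A.9}$$

where $\mathsf e_j$ is the elementary symmetric polynomial. The $j$th term lies between $(\vartheta-j\|D\|^2/N)_+^j$ and $\vartheta^j$.

(i) We may assume that $\vartheta\le1/2$ and that $\|DW\|\le1/2$ w.h.p. By (A.9) and Markov's inequality, $\log|\det(I+\zeta DW)|\le o(d)$ w.h.p. for each fixed $\zeta$. On the other hand,

$$\prod_{\zeta^p=1}|\det(I+\zeta DW)|=|\det(I-(-DW)^p)|\ge(1-2^{-p})^d.$$

Thus $\log(1-2^{-p})-o(1)\le h\le o(1)$ w.h.p., for every fixed $p$.

(ii) Taking $j$ to be a small multiple of $d$ shows that (A.9) is at least $e^{6cd}$ for some $c>0$. Let $s_i$ be the singular values of $I+DW$, and put $\Phi_\eta=\frac12\sum_i\log(s_i^2+\eta^2)$. This is an $O(1/\eta)$-Lipschitz function of the standard Gaussian matrix $\sqrt NW$. Gaussian concentration gives

$$6cd\le\log\mathbb Ee^{2\Phi_\eta}\le2\,\mathbb E\Phi_\eta+O(\eta^{-2}),$$

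and then $\Phi_\eta\ge2cd$ w.h.p. for every fixed $\eta>0$. Also $\Phi_\eta-dh\le C\sqrt\eta\sum_is_i^{-1/2}$. It therefore suffices to show that $\frac1d\sum_is_i^{-1/2}$ is bounded in probability.

Choose $C_1$ with $\|W\|\le C_1$ w.h.p. Put the indices with $D_{ii}\le1/(2C_1)$ in a first block and the rest in a second. The first diagonal block of $I+DW$ has inverse of norm at most $2$. Its Schur complement is $D_2(B'+W_{22})$, where $B'$ is independent of $W_{22}$ and $\|D_2^{-1}\|\le2C_1$. The elimination matrices and their inverses are bounded. It is thus enough to prove

$$\mathbb E\sum_i\sigma_i^{-1/2}=O(d),$$

where $\sigma_1\le\dots\le\sigma_n$ are the singular values of $B'+W_{22}$, with $B'$ fixed and $n\le d$.

The distance from one row to the span of the others is at most $t$ with probability at most $t\sqrt N$. Since $\sigma_1$ is at least $n^{-1/2}$ times the least such distance, $\mathbb P(\sigma_1\le t)\le Cd^2t$. Hence $\mathbb E\sigma_1^{-1/2}=O(d)$.

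For $2\le j\le n/2$, delete $j$ rows. Let $\Delta_i$ be the distance from the $i$th remaining row to the span of the other remaining rows. Interlacing and the negative second moment identity give $j\sigma_{2j}^{-2}\le\sum_i\Delta_i^{-2}$. Each $\Delta_i$ is the norm of a shifted Gaussian vector in dimension $j+1$, so $\mathbb E\Delta_i^{-2}\le N/(j-1)$. Therefore $\mathbb E\sigma_{2j}^{-1/2}\le C\sqrt{d/j}$. Summing over $j$ completes the proof. ∎

**Proof of Theorem 2.1.** For unit vectors $u,x$, the variables $u^\top Xx$ and $u^\top Yx/\kappa$ are subgaussian with variance proxy $1/m$. A net argument gives $\|X\|\|Y\|\le C_1\kappa$ w.h.p., with $C_1\ge1$ absolute.

For a constant $\Lambda\ge1$, let $\mathcal H^\Lambda=\operatorname{diag}(I,\Lambda I)\,\mathcal H\operatorname{diag}(I,\Lambda I)$. Its Hermitian dilation has $\sigma\le\Lambda\kappa$ and $\upsilon\le2\Lambda\kappa/\sqrt m$. Lemma A.3 with $t=2\log m$ shows that, for each fixed $z$, w.h.p.

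$$s_{\min}(\mathcal H^\Lambda)\ge\|(\mathcal H^\Lambda_{\rm free})^{-1}\|^{-1}-o(1).\tag{A.10}$$

The left side is Lipschitz in $z$ and invariant under conjugation of $z$. By a finite net, the lower bounds supplied by Lemma A.2 hold, up to a factor of two, simultaneously for all $z$ with $\operatorname{Re}z\ge0$ and $|z|\le2C_1\kappa$.

*(b)* Take $\Lambda=1$. Since $\det\mathcal H=\det(\bar z+YX^\top)$, every eigenvalue of $YX^\top$ has positive real part. The vector of uploads satisfies

$$r^{k+1}=\Big(I-\frac{\alpha d}NYX^\top\Big)r^k .$$

For small $\alpha$ it decays geometrically, and so do the increments of $x_k$.

*(a)* We have

$$\|(\mathcal H_{\rm free}^\Lambda)^{-1}\|\le\|[\mathcal H_{\rm free}^{-1}]_{11}\|+3\|\mathcal H_{\rm free}^{-1}\|/\Lambda .$$

Choose $\Lambda=\Lambda(\kappa,\varepsilon)$ so that the last term is at most $1/(1+2C_1\kappa)$. The upper left block of $(\mathcal H^\Lambda)^{-1}$ is $(z+M)^{-1}$. Lemma A.2 and (A.10) give, w.h.p.,

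$$\|(z+M)^{-1}\|\le\frac{C_2}{1+|z|}\qquad(\operatorname{Re}z\ge0),\tag{A.11}$$

with $C_2=C_2(\varepsilon)\ge1$. For $|z|>2C_1\kappa$, this follows directly from $\|M\|\le C_1\kappa$. Taking $z=0$ bounds $\|x_\infty-x^\star\|$.

Put $\theta=1/(2C_2)$. By (A.11) and a Neumann series, the spectrum of $M$ lies in the triangle

$$\theta(1+|\operatorname{Im}\lambda|)<\operatorname{Re}\lambda<2C_1\kappa .$$

On its boundary, $\|(\lambda-M)^{-1}\|\le C/\operatorname{Re}\lambda$ and $|\lambda|^2\le C\kappa\operatorname{Re}\lambda$, with $C=C(\varepsilon)$. For $\alpha\le c/\kappa$, it follows that $|1-\alpha\lambda|\le\exp(-\alpha\operatorname{Re}\lambda/2)$ there. Cauchy's formula gives

$$\|(I-\alpha M)^k\|\le C\int_\theta^\infty \exp(-k\alpha s/2)\,\frac{ds}s+C\exp(-k\alpha C_1\kappa).$$

For $k\alpha\ge1$, this is at most $C\exp(-ck\alpha)$. Finally, $x_k-x_\infty=(I-\alpha M)^k(x_0-x_\infty)$. ∎

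For the next two proofs, put $\Sigma=X^\top X$. By the Marchenko–Pastur law, as $z\downarrow0$,

$$\lim_{d\to\infty}\frac{\operatorname{tr}(z+\Sigma)^{-1}}N\uparrow\frac1{(\nu-1)_+},\qquad\lim_{d\to\infty}\frac{\operatorname{tr}\Sigma(z+\Sigma)^{-2}}N\uparrow\frac{\min(\nu,1)}{|\nu-1|},\tag{A.12}$$

where the inner limits are in probability and $1/0=\infty$.

**Proof of Theorem 2.2.** Choose $\Gamma'\in(\max(1,\nu),\Gamma)$ and take the Hessians of Lemma A.4. Let every $c_n$ equal an independent vector $x^\star\sim\mathcal N(0,I/d)$. The uploads at $x_k$ are $\sqrt N\,Y(x_k-x^\star)$. The interaction therefore depends only on $(X,Y,x^\star)$ and the server's coins. At a cost of $o(1)$ in probability, we may work in the model (A.6).

Reveal $D_a$ and $D_b$ to the server, and set $B=D_b^{-1}D_aX$. Each round can be simulated from $y=(B+Z)x^\star$ and one query to $Z$. We have $\|B-(a/b)X\|\to0$ in probability, and $(\Gamma'-1)/(\nu-1)_+>1$. By (A.12), there are fixed $z>0$ and $\phi_0>1$ with

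$$\tfrac1N\operatorname{tr}(z+B^\top B)^{-1}\ge\phi_0\quad\text{w.h.p.}$$

Apply Lemma A.5 conditionally on $(X,D_a,D_b)$, and use $\|x^\star\|\to1$ in probability. ∎

**Proof of Theorem 2.3.** Choose $\Gamma'\in(\max(\nu,1/\nu),\Gamma)$ and work in (A.6). Then $M=\Sigma_a+X^\top D_bZ$, where $\Sigma_a=X^\top D_aX\succeq0$ w.h.p. For real $z>0$, put $T_z=(z+\Sigma_a)^{-1}X^\top D_b$ and

$$h_d(z)=\frac1d\log\left|\frac{\det(z+M)}{\det(z+\Sigma_a)}\right|=\frac1d\log|\det(I+T_zZ)|.$$

Condition on $(X,D_a,D_b)$. By rotational invariance, $h_d(z)$ has the law of $h$ in Lemma A.6, where $D^2$ lists the eigenvalues of $T_zT_z^\top$. W.h.p.,

$$\|D\|\le C/z,\qquad\vartheta=\frac{b^2}N\operatorname{tr}\Sigma(z+a\Sigma)^{-2}+o(1).$$

Our choice of $\Gamma'$ gives $(\Gamma'-1)\min(\nu,1)>|\nu-1|$. By (A.12) and Lemma A.6(ii), there is $z_0>0$ with $h_d(z_0)\ge c$ w.h.p. By Lemma A.6(i), $h_d(z)\to0$ in probability for every sufficiently large fixed $z$.

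Suppose that, along a subsequence and with probability bounded below, all eigenvalues $\lambda_i$ of $M$ have real part greater than $-z_0/2$. By a diagonal argument, we can choose realizations with this property for which:

- $\|M\|$ and $\|\Sigma_a\|$ stay bounded, and $\Sigma_a\succeq0$;
- $h_d(z_0)\ge c$;
- $h_d(z)\to0$ for all large rational $z$.

Let $\sigma_i$ be the eigenvalues of $\Sigma_a$. The functions

$$\frac1d\sum_i\big[\operatorname{Log}(z+\lambda_i)-\operatorname{Log}(z+\sigma_i)\big]$$

are holomorphic and locally uniformly bounded on $\operatorname{Re}z>z_0/2$. They equal $h_d$ on the real axis, since nonreal eigenvalues come in conjugate pairs. Vitali's theorem forces $h_d(z_0)\to0$, a contradiction.

So w.h.p. some eigenvalue $\lambda$ has $\operatorname{Re}\lambda\le-z_0/2$. Lemma A.4 transfers this to the random Hessians, and Fubini's theorem gives a deterministic choice of them. If $u$ is a corresponding left eigenvector, then

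$$|u^*x_k|\ge|u^*x_0|\prod_{j<k}(1+\alpha_jz_0/2).$$

This tends to infinity unless $u^*x_0=0$. ∎

**Proof of Proposition 2.1.** Normalize so that $x^\star=0$, $f(0)=0$ and $\|x_0\|=1$. Put $F(x)=\frac1N\sum_nv_nv_n^\top\nabla f_n(x)$. Cocoercivity and $\|x\|\le\|\nabla f(x)\|$ give

$$\frac1N\sum_n\|\nabla f_n(x)\|^2\le\kappa\|\nabla f(x)\|^2,\qquad\max_n\|\nabla f_n(x)\|\le\kappa\|\nabla f(x)\|.$$

For fixed $x$, Bernstein's inequality and a $1/2$-net of the sphere show that $\|F(x)-\nabla f(x)\|\le\frac14\|\nabla f(x)\|$, except with probability $2\cdot5^d\exp(-cN/\kappa)$. Also $F$ is $2\kappa d$-Lipschitz, except with probability $\exp(-cN)$.

A union bound over a $\delta/(16\kappa d)$-net of the ball of radius $\sqrt\kappa$ now gives, with the stated probability,

$$\|F(x)-\nabla f(x)\|\le\tfrac12\|\nabla f(x)\|\qquad\text{whenever }\delta\le\|x\|\le\sqrt\kappa .$$

At such points, smoothness and strong convexity yield

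$$f\Big(x-\frac{F(x)}\kappa\Big)\le f(x)-\frac{\|\nabla f(x)\|^2-\|F(x)-\nabla f(x)\|^2}{2\kappa}\le\Big(1-\frac3{4\kappa}\Big)f(x).$$

Since $\|x\|^2\le2f(x)$ and $2f(x_0)\le\kappa$, the iterates stay in the ball until $\|x_k\|\le\delta$. This happens within $C\kappa\log(\kappa/\delta)$ rounds. ∎
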